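\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Hh}{\widehat{\mathrm{H}}}
\newcommand{\Ht}{\widetilde{\mathrm{H}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Clustering in Estimating the Entropy of Exchangeable Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

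\begin{abstract}
An oracle that knows the blocks of a block model on $n$ nodes can estimate the realized entropy, that is, the average entropy of the edges given the latent variables, with error $O(1/n)$. We determine how much is lost without the oracle. Throughout, all edge probabilities are of one order $\rho$ and bounded away from one. For dense graphons with $k$ equal blocks, $k\to\infty$ and $k\le n/\log^{12}n$, the minimax risk is asymptotic to $k^2s/(4n^2)$, where $s-\log(1+s)=4n\log k/k^2$. The same formula holds for sparse graphs with $\rho(n/k)^2\ge\log^2n$ and $n\rho\gg\log k$. It passes from $(\log k)/n$ to $k\sqrt{\log k/(2n^3)}$ as $k$ crosses $\sqrt{n\log n}$. Insisting on the rate $1/n$ at the Erd\H{o}s--R\'enyi graph doubles the risk. For dense $\alpha$-H\"older graphons with $1/4<\alpha<1$ the minimax rate is $(\log n/n^3)^{\alpha/(2\alpha+1)}$, although the oracle attains $1/n$ for all $\alpha>1/2$. The lower bounds come from a random block model that is asymptotically indistinguishable from an Erd\H{o}s--R\'enyi graph. The same results hold for the graphon entropy itself on the subclasses where sampling the nodes causes an error of at most $O(1/n)$.
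\end{abstract}

\section{Introduction}
The entropy $\HH(f)$ of a graphon $f$ measures how much randomness is left in a network once the latent positions of its nodes are fixed. Skeja and Olhede~\cite{SO} proposed it as a measure of network complexity, and they estimate it by the entropy of a fitted block model. For dense graphs their error bounds are of order at least $n^{-\alpha/2}$ for $\alpha$-H\"older graphons and $(k/n)^{1/4}$ for graphons with $k$ blocks. Two of their results are on a much finer scale. For a constant graphon the error is $O(1/n)$, and their analysis of an oracle that knows the latent variables gives fluctuations of the same order at every bandwidth. The oracle should therefore use very small blocks. They point out that an actual estimator cannot follow it, because it has to cluster the nodes. They leave the size of this obstacle undetermined.

To measure it, one must separate two sources of error. The $n$ nodes are a sample, so the average entropy $\HH_n(f)$ of the edges between them differs from $\HH(f)$. This difference is an ordinary $U$-statistic and has nothing to do with clustering. What remains is the error in estimating $\HH_n(f)$, which we call the \emph{realized entropy}. This is the error that the oracle reduces to $O(1/n)$.

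\textbf{Our contributions.} We consider graphons whose values are of one order $\rho$ and bounded away from one. Let $s_k\ge0$ and $\Delta_k$ be defined by
\begin{equation}\label{eq:Delta}
\frac{k^2}{4}\{s_k-\log(1+s_k)\}=n\log k,\qquad \Delta_k=\frac{k^2s_k}{2n^2}.
\end{equation}
Suppose that $k\to\infty$, that the blocks are not too small and that the graph is not too sparse, as made precise in~\eqref{eq:C}. We construct $k$-block graphons whose entropy lies almost $\Delta_k$ below that of an Erd\H{o}s--R\'enyi graph, and whose mixture no test can tell from that graph (Theorem~\ref{thm:hide}). We also give an estimator whose error is essentially confined to an interval of length $\Delta_k$. The minimax risk for the realized entropy over $k$ equal blocks is therefore $(1+o(1))\Delta_k/2$ (Theorem~\ref{thm:exact}). For $\alpha$-H\"older graphons with $1/4<\alpha\le1$ and polynomially growing degrees, we find the minimax rate and attain it with an automatic choice of bandwidth (Theorem~\ref{thm:smooth}).

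The effect of unknown labels differs from that in graphon estimation. The squared error for the dense probability matrix is of order $k^2/n^2+(\log k)/n$~\cite{GLZ}. Clustering contributes the second term, so it has no effect on the rate when $k\gg\sqrt{n\log n}$, or for H\"older graphons with $\alpha<1$. For the realized entropy, this is the range where clustering costs most. The risk there is of the order of the geometric mean of the two terms, and it can exceed the oracle risk by a power of $n$.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:smooth} introduces the estimator and treats smooth graphons. Section~\ref{sec:block} gives the construction and the exact constants. Section~\ref{sec:pop} returns to $\HH(f)$, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\subsection{Related Work}
\subsubsection{Graphons and Entropy Estimation}
Graphon entropy is studied in~\cite{Jan,HJS}, and explicit entropy bounds for piecewise H\"older models are given in~\cite{LM}. The estimator of~\cite{SO} is built on the network histogram~\cite{OW}, and its bounds are derived from the rates for graphon estimation in~\cite{GLZ,KTV}. Castillo and Orbanz~\cite{CO} showed that unknown labels slow down the uniform estimation of connection parameters and of certain graphon functionals. For independent samples, minimax rates for entropy are known on large alphabets~\cite{WY} and over Lipschitz balls~\cite{HJWW}. We know of no earlier determination of the rate, or of the constant, for the realized entropy. Our estimator combines two existing ideas: the harmonic-number bias correction of~\cite{Gra,Zha}, and the penalized optimization over models that Laurent and Massart~\cite{LaM} used for quadratic functionals.

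\subsubsection{Detection of Planted Partitions}
The work closest to our lower bound is that of Banks, Moore, Vershynin, Verzelen and Xu~\cite{BMVVX}; see also~\cite{BMNN} for sparse graphs. They keep $k$ fixed as $n\to\infty$ and work with Gaussian noise. For planted diagonal blocks they show that the first moment bound becomes sharp for large $k$, which corresponds to the case $s_k\to\infty$ of~\eqref{eq:Delta}. For Gaussian mixtures with unknown centres, their first moment bound rests on a chi-square tail, as does~\eqref{eq:Delta}, and their lower bound falls short of it by a factor $\sqrt2$. With many communities, the symmetric sparse block model can be detected by counting triangles~\cite{CMSW}. We use a different alternative, with random connection probabilities and constant expected degrees, and we prove that the total variation distance tends to zero up to the first moment bound, for $k$ almost as large as $n$. We take the idea of truncating the likelihood ratio on all subsets of nodes from~\cite{BI,ACV}.

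\section{Notation and Background}\label{sec:not}
Logarithms are natural, $N=\binom n2$, and $e=\{i,j\}$ denotes a pair of distinct nodes. We write $h(x)=-x\log x-(1-x)\log(1-x)$, $\psi(x)=x-\log(1+x)$, and $\kl$ for the Kullback--Leibler divergence between Bernoulli laws. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The positive constants $c,C$ may change from line to line and may depend on parameters that are declared fixed.

\subsection{Graphon models}
A graphon is a symmetric measurable function $f:[0,1]^2\to[0,1]$. We draw independent uniform variables $\xi_1,\dots,\xi_n$ and then independent edges $A_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$, where $\theta_{ij}=f(\xi_i,\xi_j)$. Only $A$ is observed, and its law is $\PP_f$. Fix $\kappa\in(0,1/2)$, let $\rho=\rho_n\in(0,1]$, and put $p=\rho/2$. The case $\rho=1$ is called dense. The law of the Erd\H{o}s--R\'enyi graph $G(n,p)$ is denoted by $\Q$.

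\begin{definition}[Graphon classes]
Let $\mathcal W$ be the set of graphons with values in $[\kappa\rho,(1-\kappa)\rho]$. The class $\mathcal B_k$ consists of those $f\in\mathcal W$ that are constant on the squares of the regular $k\times k$ grid. For fixed $M_0>0$, the class $\mathcal F_\alpha$ consists of those $f\in\mathcal W$ with $|f(w)-f(w')|\le\rho M_0|w-w'|^\alpha$ for all $w,w'\in[0,1]^2$.
\end{definition}

For block models we assume
\begin{equation}\label{eq:C}
k\to\infty,\qquad n/k\ge\log^{12}n,\qquad \rho(n/k)^2\ge\log^2n,\qquad n\rho/\log k\to\infty .
\end{equation}
In the dense case the last two conditions are automatic. Since $\psi(s)\asymp\min(s,s^2)$ for $s>0$,
\begin{equation}\label{eq:order}
\Delta_k\asymp\frac{\log k}{n}+\frac kn\sqrt{\frac{\log k}{n}} .
\end{equation}
Thus~\eqref{eq:C} implies $n\Delta_k\to\infty$, $\sqrt n\,\Delta_k\to0$ and $\Delta_k/\rho\to0$.

\subsection{Graphon entropy and realized entropy}
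\begin{definition}
The graphon entropy and the realized entropy are
\[
\HH(f)=\iint h(f(x,y))\,dx\,dy,\qquad \HH_n(f)=\frac1N\sum_{i<j}h(\theta_{ij}).
\]
\end{definition}
So $N\HH_n(f)$ is the entropy of the conditional law of $A$ given $\xi$. Put $\sigma^2(f)=\Var\int h(f(\xi_1,y))\,dy$. The variance formula for $U$-statistics gives
\begin{equation}\label{eq:ustat}
\E\{\HH_n(f)-\HH(f)\}^2\le 4\sigma^2(f)/n+1/N .
\end{equation}
In all lower bounds an estimator is any function of $A$. It may depend on the parameters of the class.

\section{Estimating the Realized Entropy of a Smooth Graphon}\label{sec:smooth}
A labelling $z:[n]\to[k]$ divides the pairs of nodes into \emph{cells}, one for each unordered pair of possibly equal labels. Let $\mathcal Z_k$ be the set of labellings in which every label occurs at least $n/(2k)$ times, and let $k_{\max}=n\sqrt\rho/\log n$.

\begin{definition}[Penalized entropy estimator]
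Let $\phi(j)=j\sum_{i=1}^{j-1}1/i$, with $\phi(0)=\phi(1)=0$. Writing $M$ for the number of pairs in a cell and $S$ for its number of edges, put
\[
\Ht(z)=\frac1N\sum_{\mathrm{cells}}\{\phi(M)-\phi(S)-\phi(M-S)\}.
\]
For fixed $\eta>0$, define
\[
\Hh^{\mathrm{pen}}=\min_{1\le k\le k_{\max}}\ \min_{z\in\mathcal Z_k}\{\Ht(z)+(1+\eta)\Delta_k\}.
\]
\end{definition}

The function $\phi$ corrects the bias within a cell. The penalty corrects the bias caused by searching over labellings. Let $\bar\theta_e$ be the average of $\theta$ over the cell containing $e$, and let $\mathcal A(z)=(N\rho)^{-1}\sum_e(\theta_e-\bar\theta_e)^2$.

\begin{proposition}\label{prop:pen}
For every $f\in\mathcal W$,
\[
\E\big[|\Hh^{\mathrm{pen}}-\HH_n(f)|\,\big|\,\xi\big]\le\min_{k\le k_{\max}}\ \min_{z\in\mathcal Z_k}\{(1+\eta)\Delta_k+C\mathcal A(z)\}+\frac Cn,
\]
provided $k_{\max}\ge1$. The constant $C$ depends only on $\kappa$ and $\eta$.
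\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}\label{thm:smooth}
Fix $\alpha\in(1/4,1]$ and $\delta\in(0,1]$, and suppose that $\rho\ge n^{-1+\delta}$. Then
\[
\inf_{\Hh}\sup_{f\in\mathcal F_\alpha}\E|\Hh-\HH_n(f)|\asymp\frac{\log n}{n}+\rho^{\frac1{2\alpha+1}}\Big(\frac{\log n}{n^3}\Big)^{\frac{\alpha}{2\alpha+1}} .
\]
The rate is attained by $\Hh^{\mathrm{pen}}$, which uses $\rho$ but neither $\alpha$ nor $M_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

In the dense case with $\alpha<1$, the two terms in Proposition~\ref{prop:pen} balance at $k\asymp(n^3/\log n)^{1/(4\alpha+2)}$. This exceeds the choice $n^{1/(1+\alpha)}$ of~\cite{SO} by a power of $n$. So the optimal rate is reached by undersmoothing, in spite of the need to cluster.

\subsection{Comparison With the Oracle}
The oracle knows the labelling $z_i^*=\lceil k\xi_i\rceil$ and reports $\Ht(z^*)$.

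\begin{proposition}\label{prop:oracle}
Under~\eqref{eq:C}, $\E|\Ht(z^*)-\HH_n(f)|\le C/n$ for all $f\in\mathcal B_k$. If $\alpha\in(1/2,1]$ is fixed, $\rho\ge1/n$ and $k=\lceil(n\rho)^{1/(2\alpha)}\rceil$, the same bound holds for all $f\in\mathcal F_\alpha$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For example, for dense graphons with $\alpha=3/4$ the oracle has risk $O(n^{-1})$, whereas the minimax risk without it is of order $n^{-9/10}\log^{3/10}n$.

\section{Exact Constants for Block-Constant Graphons}\label{sec:block}
\subsection{Block Models That Look Constant}
All our lower bounds rest on the following construction.

\begin{theorem}\label{thm:hide}
Assume~\eqref{eq:C}, suppose that $s_k$ has a limit in $[0,\infty]$, and fix $\eta\in(0,1)$. There are probability distributions $\pi_n$ on $\mathcal B_k$ such that
\[
d_{\mathrm{TV}}\Big(\int\PP_f\,\pi_n(df),\ \Q\Big)\to0,
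\]
while for large $n$ every $f$ in the support of $\pi_n$ satisfies $\HH(f)\le h(p)-(1-\eta)\Delta_k$ and
\begin{equation}\label{eq:flat}
\int_0^1f(x,y)\,dy=p\ \text{ for all }x,\qquad \|f-p\|_\infty^2\le C\rho\Delta_k .
\end{equation}
Here $C$ depends only on $\eta$ and $\lim s_k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hide}.\end{proof}

Equation~\eqref{eq:Delta} has a simple reading. Suppose that the connection probabilities are perturbed so that each of the roughly $k^2/2$ standardized cell counts is approximately normal with variance $1+s$. Given the labels, each cell then carries information $\psi(s)/2$ against $\Q$. The perturbation stays hidden as long as the total is below the entropy $n\log k$ of the labels. Meanwhile it lowers the graphon entropy by $k^2s/(2n^2)$.

\subsection{The Minimax Risk}
\begin{definition}
The midpoint estimator and the maximum likelihood plug-in estimator are
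\[
\Hh^{\mathrm{mid}}_k=\min_{z\in\mathcal Z_k}\Ht(z)+\frac{\Delta_k}{2},\qquad
\Hh^{\mathrm{ml}}_k=\min_{z\in\mathcal Z_k}\frac1N\sum_{\mathrm{cells}}M\,h(S/M).
\]
\end{definition}
The second is the entropy of the maximum likelihood block fit, as in~\cite{SO}, with block sizes allowed to vary.

\begin{theorem}\label{thm:exact}
Assume~\eqref{eq:C}.
\begin{enumerate}
\item[(i)] The minimax risk satisfies
\[
\inf_{\Hh}\sup_{f\in\mathcal B_k}\E|\Hh-\HH_n(f)|=(1+o(1))\frac{\Delta_k}{2},
\]
and it is attained asymptotically by $\Hh^{\mathrm{mid}}_k$. It is asymptotic to $(\log k)/n$ if $k^2\ll n\log k$, and to $k\sqrt{\log k/(2n^3)}$ if $k^2\gg n\log k$.
\item[(ii)] Every estimator with $\Hh-h(p)=o_P(\Delta_k)$ under $\Q$ has maximal risk at least $(1-o(1))\Delta_k$ on $\mathcal B_k$. The estimator $\Hh^{\mathrm{pen}}$ has risk $O(1/n)$ on $\mathcal B_1$ and at most $(1+\eta+o(1))\Delta_k$ on $\mathcal B_k$.
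\item[(iii)] For each fixed $\eta\in(0,1)$, with $\Q$-probability tending to one,
\[
h(p)-\Hh^{\mathrm{ml}}_k\ge(1-\eta)\Big(\Delta_k+\frac{k^2}{2n^2}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

To first order, the risk in (i) depends on neither $\rho$ nor $\kappa$. By (iii), the plug-in estimator misses it by a factor that is asymptotically at least $2+2/s_k$. This factor tends to infinity when $k^2\gg n\log k$.

\section{Consequences for the Graphon Entropy}\label{sec:pop}
Let $\mathcal D_n$ be the set of graphons with $\sigma(f)\le n^{-1/2}$. It contains the constant graphons and the symmetric planted partition models. On $\mathcal D_n$ the sampling error~\eqref{eq:ustat} is $O(1/n)$, so the oracle of Proposition~\ref{prop:oracle} estimates $\HH(f)$ itself at rate $1/n$.

\begin{cor}\label{cor:pop}
(i) Theorems~\ref{thm:smooth} and~\ref{thm:exact} remain true when $\HH_n(f)$ is replaced by $\HH(f)$ and the classes are intersected with $\mathcal D_n$.

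(ii) Under the assumptions of either theorem, $\E|\Hh^{\mathrm{pen}}-\HH(f)|\le2\sigma(f)/\sqrt n+o(n^{-1/2})$ uniformly over the whole class. If $\rho=1$ and $f\in\mathcal F_\alpha$ is fixed, with $1/4<\alpha\le1$, then $\sqrt n\{\Hh^{\mathrm{pen}}-\HH(f)\}$ converges in law to $\mathrm N(0,4\sigma^2(f))$.
\end{cor}
\begin{proof}See Appendix~\ref{app:pop}.\end{proof}

\section{Conclusion}\label{sec:conc}
Under~\eqref{eq:C}, the labels of a $k$-block model can conceal an entropy deficit of $\Delta_k$ to first order, and no more. This fixes the minimax risk for the realized entropy and the cost of adapting to a constant graphon. It also gives a penalty for choosing the bandwidth. Our estimators search over all labellings, and we do not know whether their risks can be attained in polynomial time. The results do not cover the constant for bounded $k$, smoothness $\alpha\le1/4$, or graphons for which $f/\rho$ approaches $0$ or $1$.

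\appendix
\section{Proofs of Propositions~\ref{prop:pen} and~\ref{prop:oracle}}\label{app:upper}
We condition on $\xi$. If $k\le k_{\max}$ and $z\in\mathcal Z_k$, every cell has $M\ge n^2/(9k^2)$ pairs. Its average probability $\bar\theta$ therefore satisfies
\begin{equation}\label{eq:cell}
M\min(\bar\theta,1-\bar\theta)\ge(\kappa/9)\log^2n .
\end{equation}
Put $\phi_M(S)=\phi(M)-\phi(S)-\phi(M-S)$ and
\[
G(S)=-S\log\bar\theta-(M-S)\log(1-\bar\theta)-\phi_M(S).
\]
The second difference $\nabla^2\phi(j)$ equals $2$ for $j=0$ and $1/(j+1)$ for $j\ge1$. Hence $0\le\nabla^2G\le4$. Write $\phi(j)=j\log j+\gamma_Ej-r(j)$, where $\gamma_E$ is Euler's constant. Then $r$ is bounded, $r(j)\to1/2$, and
\begin{equation}\label{eq:plug}
\phi_M(S)=Mh(S/M)+r(S)+r(M-S)-r(M).
\end{equation}
In particular, all our estimators are bounded.

\begin{lemma}\label{lem:bin}
Let $S\sim\mathrm{Bin}(M,\bar\theta)$, and fix $\lambda_0\in(0,1)$. Uniformly under~\eqref{eq:cell} and for $0<\lambda\le\lambda_0$,
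\[
0\le\E G(S)\le n^{-2},\qquad \log\E e^{\lambda G(S)}\le(1+o(1))\tfrac12\psi(-\lambda)+n^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf h_j=\sum_{i\le j}1/i=\int_0^1\{1-(1-y)^j\}\,dy/y$ and $S'\sim\mathrm{Bin}(M-1,\bar\theta)$. Then $\E\mathsf h_{S'}=\int_0^{\bar\theta}\{1-(1-y)^{M-1}\}\,dy/y$, so
\[
\E\{S\mathsf h_{M-1}-\phi(S)\}=M\bar\theta\,\E(\mathsf h_{M-1}-\mathsf h_{S'})
=-M\bar\theta\log\bar\theta-M\bar\theta\int_{\bar\theta}^1\frac{(1-y)^{M-1}}y\,dy .
\]
Adding the same identity for $M-S$ gives $0\le\E G\le(1-\bar\theta)^M+\bar\theta^M\le n^{-2}$.

By~\eqref{eq:plug}, $G=M\kl(S/M,\bar\theta)-r(S)-r(M-S)+r(M)$. Along any sequence satisfying~\eqref{eq:cell}, the central limit theorem shows that $G$ converges in law to $(\chi^2_1-1)/2$. The log moment generating function of this limit is $\psi(-\lambda)/2$. Also $G\ge-C$, and Chernoff's bound gives $\PP(G\ge t)\le Ce^{-t}$. So the second derivative of $\log\E e^{\lambda G}$ converges to $(1-\lambda)^{-2}/2$, uniformly on $[0,\lambda_0]$. Integrate twice from $0$.
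\end{proof}

In general the probabilities within a cell are not equal. Let $P_\theta$ be the law of the edges of the cell, and let $P_{\bar\theta}$ be their law when every probability is replaced by $\bar\theta$.

\begin{lemma}\label{lem:het}
Let $Z=-\log P_\theta(A)-\phi_M(S)$ and $0<\lambda<1$. Then
\[
\max\{\E_\theta e^{\lambda Z},\ \E_\theta e^{\lambda G}\}\le\E_{\bar\theta}e^{\lambda G},\qquad
|\E_\theta G-\E_{\bar\theta}G|\le2\sum_e(\theta_e-\bar\theta)^2 .
\]
\end{lemma}
\begin{proof}
Put $\delta_e=\theta_e-\bar\theta$, and let $F(t)$ be the expectation of $\varphi(S)$ under the probabilities $\bar\theta+t\delta_e$. Then $F'(t)=\sum_e\delta_e\E\nabla\varphi(S-A_e)$. Since $\sum_e\delta_e=0$, this can be written as
\[
F'(t)=-\frac tM\sum_{e<e'}(\delta_e-\delta_{e'})^2\,\E\nabla^2\varphi(S-A_e-A_{e'}).
\]
We have $M^{-1}\sum_{e<e'}(\delta_e-\delta_{e'})^2=\sum_e\delta_e^2$, so the choice $\varphi=G$ gives the last claim. The convex function $\varphi=e^{\lambda G}$ gives $\E_\theta e^{\lambda G}\le\E_{\bar\theta}e^{\lambda G}$, which is Hoeffding's comparison~\cite{Hoe}. Finally, $Z=G+J$ with $J=\log(P_{\bar\theta}/P_\theta)$. By H\"older's inequality and a change of measure,
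\[
\E_\theta e^{\lambda Z}\le(\E_\theta e^{\lambda G+J})^\lambda(\E_\theta e^{\lambda G})^{1-\lambda}\le\E_{\bar\theta}e^{\lambda G}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
(a) For $k\le k_{\max}$ and $z\in\mathcal Z_k$, we have $\E|\Ht(z)-\HH_n|\le C\mathcal A(z)+C/n$.

(b) For fixed $\eta>0$, let $\Omega=\max_{k\le k_{\max}}\max_{z\in\mathcal Z_k}\{\HH_n-\Ht(z)-(1+\eta)\Delta_k\}_+$. Then $\E\Omega\le C/n$.
\end{lemma}
\begin{proof}
(a) We have $N\Ht(z)=-\sum_{\mathrm{cells}}\log P_{\bar\theta}(A)-\sum_{\mathrm{cells}}G$. The first term has mean $N\HH_n+\sum_e\kl(\theta_e,\bar\theta_e)=N\HH_n+O(N\mathcal A(z))$. Its variance is at most $N$, because $x(1-x)\log^2\frac{x}{1-x}\le1$. By Lemmas~\ref{lem:bin} and~\ref{lem:het}, the second term has mean $O(1+N\mathcal A(z))$. Its summands are independent and bounded below, and they have bounded exponential moments, so its variance is $O(k^2)$.

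(b) Let $\Lambda=-N^{-1}\log\PP(A\mid\xi)$. It has mean $\HH_n$ and variance at most $1/N$, so we may replace $\HH_n$ by $\Lambda$. Let $V_k=N\max_{z\in\mathcal Z_k}\{\Lambda-\Ht(z)\}$. For each $z$, the quantity $N\{\Lambda-\Ht(z)\}$ is the sum of the independent variables $Z$ over the cells. Hence, for $\lambda\le\lambda_0$,
\[
\log\E e^{\lambda V_k}\le n\log k+(1+o(1))\frac{k(k+1)}4\psi(-\lambda)+1 .
\]
For $k\ge2$, put $\lambda_*=s_k/(1+s_k)$ and $\lambda=\lambda_*/(1+\eta/2)$. The identity $\psi(s_k)+\psi(-\lambda_*)=\lambda_*s_k$ and~\eqref{eq:Delta} show that the right side is at most $(1+1/k+o(1))\lambda_*k^2s_k/4$, and that $\lambda_*k^2s_k/4\ge n\log k$. On the other hand,
\[
\lambda N(1+\eta)\Delta_k=\frac{1+\eta}{1+\eta/2}\Big(1-\frac1n\Big)\frac{\lambda_*k^2s_k}4 .
\]
So for $k\ge k_0(\eta)$ we get $\E\{V_k-N(1+\eta)\Delta_k\}_+\le\lambda^{-1}e^{-cn\log k}$. As $\lambda^{-1}\le C\sqrt n$, the sum of these terms is $o(1)$. For $k<k_0$, the choice $\lambda=1/2$ gives $\E(V_k)_+\le2\log(1+\E e^{V_k/2})\le Cn$. Divide by $N$.
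\end{proof}

Proposition~\ref{prop:pen} follows, because for every admissible $k$ and $z$,
\[
-\Omega\le\Hh^{\mathrm{pen}}-\HH_n\le(1+\eta)\Delta_k+|\Ht(z)-\HH_n| .
\]
To remove the conditioning, note that
\begin{equation}\label{eq:true}
\PP(z^*\notin\mathcal Z_k)\le ke^{-n/(8k)},\qquad
\mathcal A(z^*)=0\ \text{ on }\mathcal B_k,\qquad
\mathcal A(z^*)\le C\rho k^{-2\alpha}\ \text{ on }\mathcal F_\alpha .
\end{equation}
The probability is $o(1/n)$ whenever $n/k\ge\log^2n$. For $k=\lceil(n\rho)^{1/(2\alpha)}\rceil$ we have $\rho k^{-2\alpha}\le1/n$ and $\rho(n/k)^2\ge cn^{2-1/\alpha}$. Proposition~\ref{prop:oracle} now follows from Lemma~\ref{lem:two}(a).\qed

\section{Proof of Theorem~\ref{thm:hide}}\label{app:hide}
It suffices to prove the theorem with $3\eta$ in place of $\eta$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm. The standard results (T1)--(T4) are stated in Appendix~\ref{app:tools}.

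\subsection{The construction}
Put
\[
m=n/k,\quad \ell=\log k,\quad K=n\ell,\quad s=(1-\eta)s_k,\quad \eps^2=s/m^2=2(1-\eta)\Delta_k,\quad \zeta=nm\eps^4 .
\]
By the convexity of $\psi$, and by~\eqref{eq:C} and~\eqref{eq:order},
\begin{equation}\label{eq:basic}
k^2\psi(s)/4\le(1-\eta)K,\qquad \eps^2/p\to0,\qquad \zeta\le C(\ell^2/k+\ell/m)\le C\ell^{-11}.
\end{equation}
Let $s_*=\lim s$. The first inequality gives
\begin{equation}\label{eq:regimes}
\eps^2n^2\le CK\quad\text{if }s_*>0,\qquad\qquad \eps^4m^2n^2\le CK\quad\text{if }s_*=0 .
\end{equation}

Fix an integer $d$ with $v:=(1-1/d)^2\ge1-\eta$. Divide $[k]$ into $\lfloor k/d\rfloor$ \emph{groups} of $d$ labels and a remainder. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the vectors that sum to zero on each group and vanish on the remainder. A \emph{tile} is the set of $d^2$ unordered pairs of labels between two distinct groups.

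Let $B$ be a fixed positive integer, to be chosen in Lemma~\ref{lem:renyi}. Let $\omega$ be a symmetric $k\times k$ matrix that vanishes outside the tiles. Its entries in the tiles are independent, and each is distributed as a sum of $B$ independent uniform signs divided by $\sqrt B$. Set
\[
g=\Pi\omega\Pi,\qquad f=p+\sqrt{p(1-p)}\,\eps\,g_{ab}\quad\text{on the square }(a,b).
\]
The rows of $g$ sum to zero, and $|g_{ab}|\le4\sqrt B$. So~\eqref{eq:flat} holds and $f\in\mathcal B_k$. The restrictions of $g$ to different tiles are independent, and each has a law invariant under a change of sign. On the tiles $\E g_{ab}^2=v$, and elsewhere $g_{ab}=0$.

Call $g$ \emph{regular} if
\[
\|g\|\le C_0\sqrt k\qquad\text{and}\qquad\|(g_{ab}^2-v)_{a,b}\|\le C_0\sqrt k .
\]
For a suitable constant $C_0$ this has probability $1-o(1)$, by (T1). Indeed, $\|g\|\le\|\omega\|$. The second matrix is a deterministic matrix of norm $O(\sqrt k)$ plus $2d^2$ matrices with independent, centred and bounded entries, two for each position in a tile. Let $\pi_n$ be the law of $f$ given that $g$ is regular.

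For any graphon satisfying~\eqref{eq:flat}, we have $\|f-p\|_\infty=o(p)$. Taylor's formula then gives, uniformly in $x$,
\begin{equation}\label{eq:taylor}
h(p)-\int h(f(x,y))\,dy=(1+o(1))\int\frac{(f(x,y)-p)^2}{2p(1-p)}\,dy .
\end{equation}
For regular $g$ it follows that $h(p)-\HH(f)=(1+o(1))v\eps^2/2\ge(1-3\eta)\Delta_k$.

It remains to bound the total variation distance. Conditioning on regularity changes it by $o(1)$, so from now on $g$ has its unconditioned law. The labelling $z$ is uniform on $[k]^n$ and independent of $g$. For $e=\{i,j\}$ and $U\subseteq[n]$, put
\[
Y_e=\frac{A_e-p}{\sqrt{p(1-p)}},\qquad u_e=\eps g_{z_iz_j},\qquad L^U_{z,g}=\prod_{e\subseteq U}(1+u_eY_e).
\]
Note that $\max_e|u_eY_e|\to0$. The density of the mixture with respect to $\Q$ is $L=\E_{z,g}L^{[n]}_{z,g}$, and we must show that $\E_\Q|L-1|\to0$.

Call $z$ \emph{balanced} if every label occurs between $(1-1/\ell)m$ and $(1+1/\ell)m$ times. Let $\mathcal G$ be the set of $(z,g)$ such that $z$ is balanced, $g$ is regular, and
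\begin{equation}\label{eq:energy}
\sum_eu_e^2\ge\tfrac12\eps^2n^2(v-\ell/k).
\end{equation}
Chernoff's bound shows that $z$ is balanced with probability $1-o(1)$. For balanced $z$, each tile corresponds to at most $2d^2m^2$ pairs of nodes, and only $O(n^2/k)$ pairs correspond to no tile. So $\eps^{-2}\sum_eu_e^2$ has mean $vn^2/2-O(n^2/k)$ and standard deviation $O(n^2/k)$. By Chebyshev's inequality, $\PP(\mathcal G)\to1$.

We record one calculation for repeated use. Primes denote independent copies. We identify $\omega$ with the vector of its independent entries, so that $\E e^{\langle t,\omega\rangle}\le e^{|t|^2/2}$. Write $e^{|y|^2/2}=\E e^{\langle Z,y\rangle}$ with $Z$ standard normal, and apply this bound twice. For a matrix $\Gamma$ with $\|\Gamma\|^2\le1/2$, we obtain
\begin{equation}\label{eq:gauss}
\E e^{\langle\omega,\Gamma\omega'\rangle}\le\E e^{|\Gamma\omega'|^2/2}\le\det(I-\Gamma\Gamma^\top)^{-1/2}\le e^{(\|\Gamma\|_2^2+\|\Gamma\|_4^4)/2}\le e^{\|\Gamma\|_2^2}.
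\end{equation}
For $k\times k$ matrices $E,F$, the form $\frac12\tr(\omega E\omega'F^\top)$ equals $\langle\omega,\Gamma\omega'\rangle$, where $\Gamma$ is a compression of $E\otimes F$ to a subspace of the symmetric matrices. On symmetric matrices, the singular values of $E\otimes E$ are the products of two singular values of $E$, with each unordered choice counted once. Therefore
\begin{equation}\label{eq:schatten}
\|\Gamma\|_q\le\|E\|_q\|F\|_q\quad(q=2,4,\infty),\qquad
\|\Gamma\|_2^2\le\tfrac12(\|E\|_2^4+\|E\|_4^4)\quad\text{if }E=F .
\end{equation}

\subsection{Truncating the likelihood ratio}
Let $L_z^U=\E_g[\one_{\mathcal G}(z,g)L^U_{z,g}]$.

\begin{lemma}\label{lem:renyi}
There is a choice of $B$, depending only on $\eta$, $d$ and $s_*$, with the following property. For every fixed $x_0>0$ there is a fixed $\lambda>0$ such that, for all balanced $z$ and all $U$ with $|U|\ge x_0n$,
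\[
\log\E_\Q(L_z^U)^{1+\lambda}\le\lambda(1-3\eta/4)|U|\ell .
\]
\end{lemma}
\begin{proof}
Put $x=|U|/n$. We show that for fixed $\lambda\in(0,1/2]$, uniformly in $z$ and $U$,
\begin{equation}\label{eq:renyi}
\log\E_\Q(L_z^U)^{1+\lambda}\le\lambda\{(1+\eta/10)x^2+C\lambda+o(1)\}\,k^2\psi(s)/4 ,
\end{equation}
where $C$ does not depend on $\lambda$. The lemma then follows from~\eqref{eq:basic} by taking $\lambda$ small.

\emph{The case $s_*=\infty$.} Take $B=1$. By Jensen's inequality and Taylor's formula, the left side of~\eqref{eq:renyi} is at most the maximum over regular $g$ of $(1+o(1))\frac{\lambda(1+\lambda)}2\sum_{e\subseteq U}u_e^2$. Regularity gives $\sum_{e\subseteq U}u_e^2\le(x^2+o(1))k^2s/2$, and $s\sim\psi(s)$.

In the other two cases we drop the indicator of $\mathcal G$. This gives $L_z^U\le\prod_\tau L_\tau$, where $L_\tau=\E_g\prod_e(1+u_eY_e)$ and the product is over the pairs $e\subseteq U$ whose labels lie in the tile $\tau$. Under $\Q$ the $L_\tau$ are independent with mean one. Let $m^2y_{ab}$ be the number of pairs in $U$ with labels $a\ne b$. Then $y_{ab}\le1+o(1)$, $\sum_{a<b}y_{ab}\le x^2k^2/2$, and
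\begin{equation}\label{eq:tile2}
\E_\Q L_\tau^2\le\E\exp\Big(s\sum_{ab\in\tau}y_{ab}g_{ab}g'_{ab}\Big).
\end{equation}
As a form in $(\omega,\omega')$, the exponent is a compression of the diagonal matrix with entries $sy_{ab}$.

\emph{The case $s_*=0$.} Take $B=1$. By~\eqref{eq:gauss} and~\eqref{eq:tile2}, $\E_\Q(L_\tau-1)^2\le\frac12s^2\sum_{ab\in\tau}y_{ab}+o(s^2)$. Jensen's inequality and the sign symmetry of $g$ give
\[
L_\tau\ge\exp\Big\{\tfrac12\sum_e\E_g\log(1-u_e^2Y_e^2)\Big\}\ge1-C\eps^2\sum_e(1+A_e/p).
\]
By Chernoff's bound, $L_\tau\ge1-Cs$ outside an event of probability at most $e^{-cpm^2}$. This probability is $o(s^2)$, since $s^2\ge c/n$. The function $t^{1+\lambda}-1-(1+\lambda)(t-1)$ is at most $1$ on $[0,1]$, and it is at most $(1+o(1))\frac{\lambda(1+\lambda)}2(t-1)^2$ for $t\ge1-Cs$. Hence
\[
\E_\Q L_\tau^{1+\lambda}\le1+\tfrac14\lambda(1+\lambda)s^2\sum_{ab\in\tau}y_{ab}+o(s^2).
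\]
Multiply over the tiles and use $\psi(s)\sim s^2/2$.

\emph{The case $0<s_*<\infty$.} For any fixed $B$, \eqref{eq:tile2} is bounded. Taylor's formula in $\lambda$ therefore gives $\E_\Q L_\tau^{1+\lambda}\le1+\lambda D_\tau+C\lambda^2$, where $D_\tau=\E_\Q L_\tau\log L_\tau$. It suffices to choose $B$ so that, uniformly,
\begin{equation}\label{eq:KL}
D_\tau\le(1+\eta/10)\tfrac12\psi(s_*)\sum_{ab\in\tau}y_{ab}+o(1).
\end{equation}

Consider first a Gaussian version of one tile. For $y\in[0,1]^\tau$, let $\Xi_{ab}=\sqrt{s_*y_{ab}}\,g_{ab}+Z_{ab}$, with independent standard normal $Z_{ab}$. The Kullback--Leibler divergence of the law of $\Xi$ from that of $Z$ is
\[
D_B(y)=\tfrac12s_*v\sum y_{ab}-I(g;\Xi),
\]
where $I$ denotes mutual information. Let $D_\infty$ be the same quantity for Gaussian $\omega$. Then $D_\infty(y)=\frac12\tr\psi(\Sigma)$, where $\Sigma$ is the covariance matrix of $(\sqrt{s_*y_{ab}}\,g_{ab})$. We have $\|\Sigma\|\le s_*$ and $\tr\Sigma\le s_*\sum y_{ab}$. The convexity of $\psi$ gives $D_\infty(y)\le\frac12\psi(s_*)\sum y_{ab}$.

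If $B\to\infty$ and $y\to y^0$, then $\limsup D_B(y)\le D_\infty(y^0)$, by the central limit theorem and (T4). In a neighbourhood of $y=0$ that does not depend on $B$, Jensen's inequality and~\eqref{eq:gauss} give
\[
D_B(y)\le\log\E\exp\Big(s_*\sum y_{ab}g_{ab}g'_{ab}\Big)\le s_*^2\sum y_{ab}^2 .
\]
By compactness, we can thus fix $B$ such that $D_B(y)\le(1+\eta/10)\frac12\psi(s_*)\sum y_{ab}$ on all of $[0,1]^\tau$.

Return to the graph. It is enough to check~\eqref{eq:KL} along sequences on which the array $y$ converges, say to $y^0\in[0,1]^\tau$. Let $A_\tau$ denote the edge variables that enter $L_\tau$, drawn from the planted model. Then $D_\tau=\frac12sv\sum y_{ab}+o(1)-I(g;A_\tau)$. For each $ab\in\tau$, form the sum of $Y_e/m$ over the pairs in $U$ with labels $a,b$. Since $pm^2\to\infty$, Lindeberg's theorem shows that these sums converge in law, jointly with the tile of $g$, to $(\sqrt{y^0_{ab}}\,\Xi_{ab})$. Coordinates of $\Xi$ with $y^0_{ab}=0$ carry no information on $g$. Data processing and (T4) now give $\limsup D_\tau\le D_B(y^0)$, which proves~\eqref{eq:KL}.
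\end{proof}

With $B$ fixed, let $x_0>0$ be a small constant, specified in the next subsection. Define
\[
\mathcal E_z=\{\log L_z^U\le(1-\eta/2)|U|\ell\ \text{ for all }U\text{ with }|U|\ge x_0n\},\qquad
\widetilde L=\E_z[L_z^{[n]}\one_{\mathcal E_z}]\le L .
\]
Integrating out the pairs not contained in $U$ gives
\[
\E_\Q[L_z^{[n]}\one\{L_z^U>e^t\}]=\E_\Q[L_z^U\one\{L_z^U>e^t\}]\le e^{-\lambda t}\E_\Q(L_z^U)^{1+\lambda}.
\]
By Lemma~\ref{lem:renyi} and a union bound, $\E_\Q\widetilde L\ge\PP(\mathcal G)-2^ne^{-\lambda\eta x_0K/4}\to1$. The theorem will follow once we prove
\begin{equation}\label{eq:second}
\E_\Q\widetilde L^2\le1+o(1),
\end{equation}
because then $\E_\Q|\widetilde L-1|\to0$ and $\E_\Q(L-\widetilde L)\to0$.

We have $\E_\Q\widetilde L^2=\E_{z,z'}\Psi$, where
\[
\Psi=\E_\Q\big[L_z^{[n]}L_{z'}^{[n]}\one_{\mathcal E_z}\one_{\mathcal E_{z'}}\big]\ \le\
\Phi:=\E_{g,g'}\Big[\one_{\mathcal G}(z,g)\one_{\mathcal G}(z',g')\prod_e(1+u_eu'_e)\Big].
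\]
Both quantities vanish unless $z$ and $z'$ are balanced. We assume balance whenever we bound them.

\subsection{Pairs of labellings with a common part}
Let $R_{ab}=\#\{i:z_i=a,\ z_i'=b\}$ and $\gamma=\ell^{-10}$. Call an entry of $R$ \emph{heavy} if it is at least $\gamma m$. From now on, $U$ is the set of nodes counted in heavy entries, and $x=|U|/n$.

Fix a balanced $z$ and an integer $j\ge n\ell^{-3}$. If $|U|=j$, there are at most $j/(\gamma m)$ heavy entries, and at most $2/\gamma$ in each row. A union bound over $U$ and over the set of heavy entries gives
\begin{equation}\label{eq:overlap}
\PP_{z'}(|U|=j)\le(e\ell^3)^j\,k^{3j/(\gamma m)}\Big(\frac2{\gamma k}\Big)^j=e^{-(1-o(1))j\ell},
\end{equation}
since $\gamma m\ge\ell^2$.

Write $R=R_1+R_0$, where $R_1$ keeps the heavy entries. These three matrices have nonnegative entries and row and column sums at most $2m$, so their operator norms are at most $2m$. Moreover,
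\begin{equation}\label{eq:frob}
\|R_1\|_2^2\le2xmn,\qquad \|R_0\|_2^2\le\gamma mn .
\end{equation}
Split $X=\sum_eu_eu'_e$ into
\[
X_1=\sum_{e\subseteq U}u_eu_e'=\tfrac12\eps^2\tr(gR_1g'R_1^\top),\qquad
X_0=X-X_1=\tfrac12\eps^2\tr\{gR_0g'(R+R_1)^\top\}.
\]
Suppose that $g$ and $g'$ are regular. Their bounded entries control $X_1$, and their operator norms control $X_0$:
\begin{equation}\label{eq:det}
|X_1|\le Cx^2\eps^2n^2,\qquad |X_0|\le C\eps^2k\|R_0\|_2\|R+R_1\|_2\le C\ell^{-5}\eps^2n^2 .
\end{equation}
When $s_*=0$ we average over $g,g'$ instead. If $t\ge1$ and $ts\to0$, the form $X_1+tX_0$ in $(\omega,\omega')$ has operator norm $O(ts)$. So~\eqref{eq:gauss}, \eqref{eq:schatten}, \eqref{eq:frob} and~\eqref{eq:regimes} give
\begin{equation}\label{eq:avg}
\log\E_{g,g'}e^{X_1+tX_0}\le C\eps^4m^2n^2(x^2+t^2\gamma)\le C(x^2+t^2\gamma)K .
\end{equation}

\emph{The range $\ell^{-3}<x\le x_0$.} Use $\prod_e(1+u_eu'_e)\le e^X$, together with~\eqref{eq:det} if $s_*>0$ and~\eqref{eq:avg} with $t=1$ if $s_*=0$. In both cases $\log\Phi\le C(x^2+\ell^{-5})K$. The constant does not depend on $x_0$, and we choose $x_0$ so small that this bound is at most $xK/2$. By~\eqref{eq:overlap}, this range contributes $o(1)$ to $\E\Psi$.

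\emph{The range $x>x_0$.} Put
\[
F(g,g')=\one_{\mathcal G}(z,g)\one_{\mathcal G}(z',g')\,\E_\Q\big[L^U_{z,g}L^U_{z',g'}\one\{\log L_z^U\le(1-\eta/2)xK\}\big].
\]
The last indicator depends only on pairs inside $U$. Integrating out the other pairs gives $\Psi\le\E_{g,g'}[Fe^{X_0}]$. We also have $F\le e^{X_1}$. Since $\E_\Q L_{z'}^U\le1$,
\[
\E_{g,g'}F=\E_\Q\big[L_z^UL_{z'}^U\one\{\log L_z^U\le(1-\eta/2)xK\}\big]\le e^{(1-\eta/2)xK}.
\]
If $s_*>0$, then~\eqref{eq:det} gives $\log\Psi\le(1-\eta/2)xK+o(K)$. If $s_*=0$, take $t=\min(s^{-1/2},\ell)$. H\"older's inequality and~\eqref{eq:avg} give
\[
\Psi\le(\E F)^{1-1/t}\big(\E e^{X_1+tX_0}\big)^{1/t}\le\exp\{(1-\eta/2)xK+C(1/t+t\gamma)K\},
\]
which is the same bound. By~\eqref{eq:overlap}, this range also contributes $o(1)$.

\subsection{Nearly unrelated labellings}
Let $\mathcal S$ be the event that $z,z'$ are balanced and $x\le\ell^{-3}$. To finish the proof of~\eqref{eq:second}, we show that $\E[\one_{\mathcal S}\Phi]\le1+o(1)$. The bound $1+t\le e^t$ is now too wasteful, because it discards a term of order $\eps^4n^2\to\infty$ in the exponent. The next lemma keeps that term. Let
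\[
\widetilde R=\Pi R\Pi,\qquad T=\sum_{i\ne j}\Pi_{z_iz_j}\Pi_{z_i'z_j'},\qquad w=\eps^4\|\widetilde R\|^2\|\widetilde R\|_2^2 .
\]
Expanding the square gives $\|\widetilde R\|_2^2=\sum_i\Pi_{z_iz_i}\Pi_{z'_iz'_i}+T\le vn+|T|$.

\begin{lemma}\label{lem:fine}
Uniformly over balanced $z,z'$ with $\eps^2\|\widetilde R\|^2\le1/2$,
\[
\log\Phi\le C\{\eps^4(n|T|+T^2)+w+w^2\}+o(1).
\]
\end{lemma}
\begin{proof}
Write $X=\frac12\eps^2\tr(\omega\widetilde R\omega'\widetilde R^\top)=\langle\omega,\Gamma\omega'\rangle$. Fix $\omega'$ with $(z',g')\in\mathcal G$, and drop the indicator for $(z,g)$. The expectation over $g$ then factorizes over the tiles. For a tile $\tau$, put
\[
W_j=\frac{(-1)^{j-1}}j\sum_e(u_eu'_e)^j,\qquad j=1,2,3,
\]
where the sum is over the pairs whose $z$-labels lie in $\tau$. Since $\log(1+t)\le t-t^2/2+t^3/3$, the factor for $\tau$ is at most $\E e^{W_1+W_2+W_3}$.

Let $\bar W_2=W_2-\E W_2$. Choose $\beta=C_1m^2\eps^4=C_1\zeta/k$, with $C_1$ so large that $|\bar W_2|\le\beta$ and $|W_3|\le\beta\eps^2$. Changing the sign of $g$ preserves $W_2$ and reverses $W_1+W_3$. Hence
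\[
\E e^{W_1+\bar W_2+W_3}=\E[e^{\bar W_2}\cosh(W_1+W_3)]\le1+\beta^2+e^\beta\E[\cosh(W_1+W_3)-1].
\]
By convexity,
\[
\cosh(W_1+W_3)-1\le(1-\beta)\Big(\cosh\frac{W_1}{1-\beta}-1\Big)+\beta\Big(\cosh\frac{W_3}\beta-1\Big).
\]
The last term is at most $\beta\eps^4\le\beta^2$, and $e^\beta(1-\beta)\le1$. Also $W_1=\langle\omega_\tau,(\Gamma\omega')_\tau\rangle$, where the subscript denotes restriction to $\tau$. Therefore
\[
\E e^{W_1+\bar W_2+W_3}\le\E\cosh\frac{W_1}{1-\beta}+4\beta^2\le\exp\Big\{\frac{|(\Gamma\omega')_\tau|^2}{2(1-\beta)^2}+4\beta^2\Big\}.
\]
The terms $4\beta^2$ sum to $O(\zeta^2)$. Only $O(n^2/k)$ pairs have $z$-labels outside the tiles, so~\eqref{eq:energy} for $u'$ gives
\[
\sum_\tau\E W_2\le-\tfrac14v^2\eps^4n^2+C\ell\zeta .
\]
Multiply over the tiles, and then average over $\omega'$ using~\eqref{eq:gauss} for $\Gamma/(1-\beta)$. This yields
\[
\log\Phi\le-\tfrac14v^2\eps^4n^2+\frac{\|\Gamma\|_2^2}{2(1-\beta)^2}+\|\Gamma\|_4^4+o(1).
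\]
By~\eqref{eq:schatten} and $\eps^4\|\widetilde R\|_4^4\le w$, we have $\|\Gamma\|_2^2\le\frac12\eps^4(vn+|T|)^2+\frac12w$ and $\|\Gamma\|_4^4\le w^2$. The two terms in $v^2\eps^4n^2$ cancel up to $O(\beta\eps^4n^2)=O(\zeta^2)$.
\end{proof}

Let $\mathcal T$ be the event that $\|\widetilde R\|^2\le m\ell^4$ and $|T|\le m\ell^8$. On $\mathcal T$ we have $|T|\le n$, $\eps^4n|T|\le\zeta\ell^8$ and $\eps^4\|\widetilde R\|^4\le w\le2\zeta\ell^4$. By~\eqref{eq:basic} and Lemma~\ref{lem:fine},
\begin{equation}\label{eq:typ}
\Phi\le1+o(1)\quad\text{on }\mathcal T .
\end{equation}
For uniform $z,z'$, the matrix $\widetilde R$ is a sum of $n$ independent centred rank-one matrices. They have norm at most one, and the variance parameter in (T2) is at most $m$. The statistic $T$ has the form in (T3), with $q_\infty\le1$ and $q_{\mathrm{op}}\le q_2\le1/k$. These two inequalities give
\begin{equation}\label{eq:atyp}
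\PP(\mathcal T^c)\le e^{-c\ell^4}.
\end{equation}

\begin{lemma}\label{lem:crude}
We have $\E[\one_{\mathcal S}\Phi^2]\le e^{C\ell^2}$.
\end{lemma}
\begin{proof}
\emph{The case $s_*>0$.} By Jensen's inequality, it suffices to bound $\E_{z,z'}[\one_{\mathcal S}e^{2X}]$ for fixed regular $g,g'$. Put $V=X/\eps^2$. The rows of $g$ and $g'$ sum to zero, so $V$ has the form in (T3), in the variables $(z_i,z_i')$. Here $q_2\le q_\infty\le C$ and $q_{\mathrm{op}}\le\|g\|\|g'\|/k^2\le C/k$. Thus
\[
\PP(V\ge t)\le C\exp\Big[-\frac{ct}n\min\Big\{\frac tn,\ k,\ \Big(\frac{n^2}t\Big)^{1/3},\ \Big(\frac{n^2}t\Big)^{1/2}\Big\}\Big].
\]
On $\mathcal S$, \eqref{eq:det} gives $V\le t_1:=Cn^2\ell^{-5}$. By~\eqref{eq:regimes}, $\eps^2\le C\ell/n$. So for a large constant $C_2$, the tail bound is at most $Ce^{-4\eps^2t}$ throughout $C_2n\ell\le t\le t_1$. Integration gives $\E[\one_{\mathcal S}e^{2\eps^2V}]\le e^{2C_2\eps^2n\ell}+C\le e^{C\ell^2}$.

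\emph{The case $s_*=0$.} Now $\eps^2\|\widetilde R\|^2\le4s$, so Lemma~\ref{lem:fine} applies to all balanced pairs. By~\eqref{eq:regimes}, $\eps^4m^2n\le C\ell$. Hence $w\le C\ell+4s\eps^2|T|$, and
\[
\log\Phi\le C\ell^2+C\eps^4(n|T|+T^2).
\]
Let $\nu_i$ count the nodes $j<i$ that lie in the same group as $i$ under both $z$ and $z'$, and put $T_0=\sum_i\nu_i$. Then $|T|\le2T_0$. If $T_0\le4d^2m^2$, the last display is at most $C\ell^2$.

Otherwise, we use that $T_0\le d^2\|R\|_2^2\le Cmn\ell^{-3}$ on $\mathcal S$, by~\eqref{eq:frob}. This gives $\eps^4(n+T_0)\le C/(m\ell^2)$, and so
\[
2\log\Phi\le C\ell^2+\frac{T_0}{4dm}\le C\ell^2+\frac{T_0}{2dm}-dm .
\]
On $\mathcal S$ we have $\nu_i\le2dm$. For uniform $z,z'$, the conditional mean of $\nu_i$ given the earlier labels is at most $n(d/k)^2$. Applying $e^y\le1+2y$ on $[0,1]$ to one node at a time gives
\[
\E[\one_{\mathcal S}e^{T_0/(2dm)}]\le\E\exp\sum_i\min\Big\{\frac{\nu_i}{2dm},1\Big\}\le(1+d/k)^n\le e^{dm}.
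\]
The lemma follows.
\end{proof}

By~\eqref{eq:typ}, \eqref{eq:atyp}, Lemma~\ref{lem:crude} and the Cauchy--Schwarz inequality,
\[
\E[\one_{\mathcal S}\Phi]\le1+o(1)+e^{C\ell^2-c\ell^4}=1+o(1).
\]
This proves~\eqref{eq:second}, and hence Theorem~\ref{thm:hide}.\qed

\section{Proofs of the Risk Bounds}
\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\emph{Upper bounds.} If $z^*\in\mathcal Z_k$, then for every fixed $\eta>0$,
\[
-(\tfrac12+\eta)\Delta_k-\Omega\le\Hh_k^{\mathrm{mid}}-\HH_n\le\tfrac12\Delta_k+|\Ht(z^*)-\HH_n| .
\]
Lemma~\ref{lem:two}, \eqref{eq:true} and $n\Delta_k\to\infty$ give the upper bound in (i). The claims about $\Hh^{\mathrm{pen}}$ follow from Proposition~\ref{prop:pen}, \eqref{eq:true} and $\Delta_1=0$.

\emph{Lower bounds.} By passing to subsequences, we may assume that $s_k$ has a limit in $[0,\infty]$. Take $\pi_n$ from Theorem~\ref{thm:hide}, and put $D=(1-\eta)\Delta_k$. For an estimator $\Hh$, let $\varphi=\min\{D,(h(p)-\Hh)_+\}$. Then $|\Hh-h(p)|\ge\varphi$, and $|\Hh-\HH(f)|\ge D-\varphi$ on the support of $\pi_n$. Since $0\le\varphi\le D$, Theorem~\ref{thm:hide} gives
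\begin{equation}\label{eq:lecam}
\E_\Q\varphi+\int\E_f|\Hh-\HH(f)|\,\pi_n(df)\ge(1-o(1))D .
\end{equation}
By~\eqref{eq:taylor}, every graphon satisfying~\eqref{eq:flat} has $\sigma(f)=O(\Delta_k)=o(n^{-1/2})$, so it belongs to $\mathcal D_n$. By~\eqref{eq:ustat}, we can replace $\HH(f)$ by $\HH_n(f)$ in~\eqref{eq:lecam} at a cost $O(1/n)=o(D)$. One of the two terms is then at least $(1-o(1))D/2$. As $\eta$ is arbitrary, this proves (i). The two special cases follow from $\psi(s)\sim s$ at infinity and $\psi(s)\sim s^2/2$ at zero. Under the hypothesis of (ii), $\E_\Q\varphi=o(D)$, so the second term is at least $(1-o(1))D$.

For (iii), draw $f$ from $\pi_n$ and then draw the graph. With probability $1-o(1)$, we have $z^*\in\mathcal Z_k$ and every cell of $z^*$ has $\min(S,M-S)\ge c\log^2n$. On this event, \eqref{eq:plug} gives
\[
\Hh_k^{\mathrm{ml}}\le\Ht(z^*)-(1-o(1))\frac{k^2}{2n^2}.
\]
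By Proposition~\ref{prop:oracle} and~\eqref{eq:ustat}, $\Ht(z^*)\le h(p)-D+O_P(1/n)$. So the event in (iii), with $2\eta$ in place of $\eta$, has probability $1-o(1)$ under the mixture. It depends only on $A$, so it also has probability $1-o(1)$ under $\Q$.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
Denote the stated rate by $r_n$, and let $k$ be the integer part of
\[
\min\big\{(n\rho/\log n)^{1/(2\alpha)},\ (\rho^2n^3/\log n)^{1/(4\alpha+2)}\big\}.
\]
Then $\log k\asymp\log n$, and~\eqref{eq:order} gives $\Delta_k\asymp\rho k^{-2\alpha}\asymp r_n$. Moreover,
\[
\rho(n/k)^2\ge\rho^{\frac{2\alpha-1}{2\alpha+1}}n^{\frac{4\alpha-1}{2\alpha+1}}\ge n^{\frac{\min(4\alpha-1,\,2\alpha)}{2\alpha+1}},
\]
so~\eqref{eq:C} holds. The upper bound follows from Proposition~\ref{prop:pen} and~\eqref{eq:true}.

If the lower bound failed, the ratio of the minimax risk to $r_n$ would tend to zero along a subsequence on which $s_k$ has a limit. Along it, take $\pi_n$ from Theorem~\ref{thm:hide} with $\eta=1/2$. Let $\chi(t)$ be the distance from $t$ to the nearest integer. For a constant $c_0\in(0,1)$, put
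\[
f^\circ(x,y)=p+c_0\chi(kx)\chi(ky)\{f(x,y)-p\}.
\]
The function $f^\circ-p$ vanishes on the grid lines. By~\eqref{eq:flat}, it is bounded by $Cc_0\rho k^{-\alpha}$ and has Lipschitz constant at most $Cc_0\rho k^{1-\alpha}$. So $f^\circ\in\mathcal F_\alpha$ if $c_0$ is small. The graphon $f^\circ$ also satisfies~\eqref{eq:flat}. Since $\int_0^1\chi^2=1/12$, \eqref{eq:taylor} gives
\[
h(p)-\HH(f^\circ)=(1+o(1))\frac{c_0^2}{144}\{h(p)-\HH(f)\}\ge c\,r_n .
\]

Consider the following random operation on graphs. Draw independent uniform variables $t_1,\dots,t_n$. Independently for each pair, keep $A_{ij}$ with probability $c_0\chi(t_i)\chi(t_j)$, and otherwise replace it by a fresh $\mathrm{Bernoulli}(p)$ variable. This operation preserves $\Q$. It sends $\PP_f$ to $\PP_{f^\circ}$, because the integer and fractional parts of $k\xi_i$ are independent. It cannot increase total variation distance, so the mixture of the $\PP_{f^\circ}$ is also at distance $o(1)$ from $\Q$. The argument of~\eqref{eq:lecam} now bounds the risk below by a positive multiple of $r_n$, a contradiction.\qed

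\subsection{Proof of Corollary~\ref{cor:pop}}\label{app:pop}
On $\mathcal D_n$, \eqref{eq:ustat} gives $\E|\HH_n(f)-\HH(f)|=O(1/n)$, which is $o(\Delta_k)$ and $o(r_n)$. Every graphon used in our lower bounds satisfies~\eqref{eq:flat}, and so lies in $\mathcal D_n$. This proves (i). For (ii), both $\Delta_k$ and $r_n$ are $o(n^{-1/2})$, so $\E|\Hh^{\mathrm{pen}}-\HH_n(f)|=o(n^{-1/2})$. Now apply~\eqref{eq:ustat} and the central limit theorem for the bounded $U$-statistic $\HH_n(f)$.\qed

\section{Preliminaries}\label{app:tools}
Appendix~\ref{app:hide} uses the following standard results.
\begin{enumerate}
\item[(T1)] A $k\times k$ matrix with independent centred entries bounded by $b$ has operator norm at most $Cb\sqrt k$ with probability at least $1-2e^{-k}$ \cite[Theorem 4.4.5]{Ver}. A symmetric matrix is handled by splitting it into its two triangular parts.

\item[(T2)] Let $Z_i$ be independent centred $k\times k$ matrices with $\|Z_i\|\le1$. Suppose that $\|\sum\E Z_iZ_i^\top\|$ and $\|\sum\E Z_i^\top Z_i\|$ are at most $m$. Then, by \cite[Theorem 1.6]{Tro},
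\[
\PP\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{m+t/3}\Big).
\]

\item[(T3)] Let $\Theta_1,\dots,\Theta_n$ be independent and identically distributed. Let $q$ be a bounded symmetric kernel with $\E q(y,\Theta_1)=0$ for all $y$. Put $q_\infty=\sup|q|$ and $q_2^2=\sup_y\E q(y,\Theta_1)^2$, and let $q_{\mathrm{op}}$ be the norm of the integral operator with kernel $q$ on $L^2$ of the law of $\Theta_1$. Then, with absolute constants \cite[Theorem 3.3 and Corollary 3.4]{GiLZ},
\[
\PP\Big(\Big|\sum_{i\ne j}q(\Theta_i,\Theta_j)\Big|\ge t\Big)\le C\exp\Big[-c\min\Big\{\frac{t^2}{n^2q_2^2},\ \frac t{nq_{\mathrm{op}}},\ \Big(\frac{t^2}{nq_2^2}\Big)^{1/3},\ \Big(\frac t{q_\infty}\Big)^{1/2}\Big\}\Big].
\]

\item[(T4)] The mutual information between two random vectors is lower semicontinuous under weak convergence of their joint law. This is a special case of the joint lower semicontinuity of Kullback--Leibler divergence.
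\end{enumerate}

\end{document}
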